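# Ground-state degeneracy and the Parisi measure in the Bernoulli Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact ties between distant ground states in the Sherrington–Kirkpatrick model with zero external field and independent fair $\pm1$ coupling constants, one for each ordered pair of sites. Let $\gamma$ be the distribution function of the zero-temperature Parisi measure, and let $q\in(0,1)$ be a continuity point. We prove that two ground states with absolute overlap at most $q$ exist with probability $(2\gamma(q)+o(1))/\sqrt N$, whereas three mutually distant ground states exist with probability $o(1/\sqrt N)$. This is the boundary case of a local limit theorem, at the resolution of one energy level, for the gap between a ground state and the configurations far from it. We also find the limiting law of the jump of the ground state when one coupling constant is reversed. Under the Gaussian disorder the ground state is unique up to sign. Thus the degeneracy is not universal, but its leading coefficient is given by the universal order parameter.

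*Keywords:* Sherrington–Kirkpatrick model; Bernoulli disorder; ground states; Parisi measure; local limit theorem; universality

*Mathematics Subject Classification:* 82D30, 60K35, 82B44

## 1 Introduction

This paper concerns the point at which disorder universality breaks down in the Sherrington–Kirkpatrick model. At zero temperature, the Gibbs measure under the Gaussian disorder sits on a single pair $\pm\sigma$. Under the Bernoulli disorder the energies lie on a lattice, and ties can occur. We ask how often the tied ground states are macroscopically different.

Let $\xi_{ij}$, for ordered pairs $i\ne j$ in $\{1,\dots,N\}$, be independent fair signs. For $\sigma\in\Sigma_N=\{-1,1\}^N$, set
$$
H(\sigma)=\frac1{\sqrt N}\sum_{i\ne j}\xi_{ij}\sigma_i\sigma_j=\frac12\,\sigma\cdot J\sigma,\qquad J_{ij}=\frac{\xi_{ij}+\xi_{ji}}{\sqrt N},\quad J_{ii}=0. \tag{1.1}
$$
Up to an additive constant, this is the pure $2$-spin Hamiltonian of [12]. The Gaussian disorder is obtained by taking standard Gaussian $\xi_{ij}$. We write $R(\sigma,\tau)=\sigma\cdot\tau/N$ and call the maximizers of $H$ ground states. An even number of ordered pairs crosses any cut. Hence, under the Bernoulli disorder, all energy differences are multiples of
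$$
\Delta=4/\sqrt N .
$$

Under both disorders, $\max H/N$ converges to the same constant $P_*$ [8]. By [5], $P_*$ is the minimum of
$$
\Phi(0,0)-\int_0^1t\gamma(t)\,dt,\qquad\text{where}\quad \partial_t\Phi+\Phi_{xx}+\gamma(t)\Phi_x^2=0,\quad \Phi(1,x)=|x|, \tag{1.2}
$$
over integrable distribution functions $\gamma(t)=\gamma([0,t])$ of measures on $[0,1)$. The minimizer is unique [11, Theorem 4]. It is the zero-temperature Parisi measure, and $\gamma$ denotes it from now on. Its support is $[0,1)$ [10], so $\gamma(q)>0$ for $q>0$, although our proofs do not use this. We have
$$
P_*=\int(1-r^2)\,\gamma(dr); \tag{1.3}
$$
see Section 6.

Much is known about universality at a fixed inverse temperature $\beta$. Carmona and Hu [8] treated the free energy. Auffinger and W.-K. Chen [4] treated the averaged Gibbs measures under four matching moments. Y.-T. Chen [12] proved that two matching moments suffice for the Ghirlanda–Guerra identities, and asked whether the Bernoulli disorder reproduces the features of the Gaussian Gibbs measures. His tool is an approximate Gaussian integration by parts in which each further derivative costs a factor $\beta/\sqrt N$. It loses its force when the temperature reaches the level spacing $\Delta$. For the unperturbed Gaussian model, Aronow and Lopatto [1] recently identified the overlap distribution with the Parisi measure, again at fixed temperature.

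At zero temperature, Chatterjee and Ray [9] proved a qualitative stability theorem under the resampling of one coupling constant, for a class of laws with densities. Bernoulli ground states have been enumerated for small $N$ [6]. We know of no earlier determination of the probability of a macroscopic tie, even in order of magnitude.

The first main result (Theorem 2.1) is a local limit theorem. Let $\Gamma_q$ be the energy gap between a uniformly chosen ground state and the best configuration whose absolute overlap with it is at most $q$. If $q\in(0,1)$ is a continuity point of $\gamma$, then for bounded positive $x\in\Delta\mathbb Z$,
$$
\mathbb P(\Gamma_q=x)=\Delta\big(\gamma(q)e^{-\gamma(q)x}+o(1)\big).
$$
An exponential law is what the hierarchical picture of [15] predicts. A weak limit theorem, however, would say nothing about a single energy level.

The second main result (Theorem 3.1) answers our question. The level $x=0$ carries half of the weight that the preceding formula suggests, and for the same $q$,
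$$
\sqrt N\;\mathbb P\big(\text{there are ground states }\sigma,\tau\text{ with }|R(\sigma,\tau)|\le q\big)\longrightarrow 2\gamma(q).
$$
At large $\beta$, two replicas have absolute overlap at most $q$ with probability close to $\gamma(q)/\beta$. In this sense the lattice acts as a residual temperature $\Delta/2$.

The third main result (Theorem 3.2) concerns the reversal of one coupling constant, with the tie-breaking rule held fixed. The ground state changes with probability $(P_*+o(1))/\sqrt N$. Given that it changes, its absolute overlap with the old ground state has limiting law $(1-r^2)\gamma(dr)/P_*$, so the change is macroscopic. A related replica computation, for jumps caused by a varying field, appears in [14].

The proofs follow the scheme behind the Ghirlanda–Guerra identities, which combines an integration by parts with self-averaging of the energy. Russo's formula [17] provides an integration by parts that is exact at zero temperature. Applied to the energy, it yields only the single relation (1.3). To resolve the overlap, we apply it to the energy of sites with extremely large local fields. These spins record whether a competing configuration has overlap above or below a chosen threshold. A second application, to pairs of configurations, controls simultaneous ties.

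Two ingredients have close antecedents. Rapidly growing functions of cavity fields are used to separate overlap levels at fixed temperature in [1]. Log-concavity of the Gaussian disorder given a sampled configuration is combined with symmetry to obtain concentration in [7, Section 5.3].

**Organization of the paper.** Section 2 proves the local limit theorem, and Section 3 derives the other two main results. Both rely on Proposition 2.2, which is proved in Sections 4 and 5. Section 6 supplies a fact about Parisi measures at low temperature.

## 2 Local limit theorem for the energy gaps

Let $u_\sigma=u_{-\sigma}$ be uniform on $(0,\Delta/4)$, independent for distinct pairs $\pm\sigma$ and independent of $\xi$. Put $\widetilde H(\sigma)=H(\sigma)+u_\sigma$, and let $\sigma^*$ be the maximizer of $\widetilde H$ with $\sigma_1^*=1$. Up to sign, it is a uniformly chosen ground state. Define
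$$
\Gamma_q=H(\sigma^*)-\max\{H(\tau):|R(\sigma^*,\tau)|\le q\}.
$$

**Theorem 2.1.** *Consider (1.1) under the Bernoulli disorder. Let $q\in(0,1)$ be a continuity point of $\gamma$, and let $M<\infty$. Uniformly over $x\in\Delta\mathbb Z\cap(0,M]$,*
$$
\mathbb P(\Gamma_q=x)=\Delta\big(\gamma(q)e^{-\gamma(q)x}+o(1)\big).
$$

We need some notation. Fix $L\ge1$ such that the operator norm satisfies $\mathbb P(\|J\|>L)\le e^{-N}$ under both disorders. Deviations of $\max H/N$ from $P_*$ also have exponentially small probability. Let
$$
\mathcal L_\delta=\{\sigma:H(\sigma)\ge N(P_*-\delta)\}.
$$
For functions $f,g$ of $(J,\sigma,\tau)$, we write $f\preceq g$ if for every $\varepsilon'>0$ there is $\delta>0$ with the following property. Under both disorders and for large $N$, with probability at least $1-e^{-\delta N}$, we have $f\le g+\varepsilon'$ for all $\sigma,\tau\in\mathcal L_\delta$. We write $f\simeq g$ if $f\preceq g$ and $g\preceq f$. The words "on $\{\cdots\}$" restrict the pairs considered, and $R$ abbreviates $R(\sigma,\tau)$.

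Let $\omega:\mathbb R\to\mathbb R$ and $\Omega:\mathbb R^2\to[0,\infty)$ be smooth and bounded, with bounded derivatives. Put
$$
h=J\sigma,\qquad w_j=\sigma_j\,\omega(\sigma_jh_j),\qquad z=Jw,\qquad V_j=\Omega(\sigma_jh_j,\sigma_jz_j). \tag{2.1}
$$
We call $V$ a *weight*. With $\partial_{ij}$ the derivative in $J_{ij}=J_{ji}$, define
$$
\bar V=\frac1N\sum_jV_j,\qquad \phi=\frac1N\sum_jV_j\mathbf 1_{\{\tau_j\ne\sigma_j\}},\qquad
\Theta_V=\frac1N\sum_{i\ne j}\sigma_i\sigma_j\Big(J_{ij}V_j-\frac2N\partial_{ij}V_j\Big).
$$
For the constant weight, $\Theta_1=2H(\sigma)/N\simeq2P_*$. Note that $\partial_{ij}z_j=w_i+J_{ij}\partial_{ij}w_i$. Thus $\partial_{ij}V_j$ and $\partial_{ij}^2V_j$ are bounded when $J_{ij}$ is bounded.

**Proposition 2.2.** *Let $c\in[0,1)$, $0<\varepsilon<(1-c)/2$ and $s\ge1$. Every sequence of system sizes has a subsequence along which some weight $V$ has the following properties.*

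*(a) $V_j=0$ whenever $\sigma_jh_j\le s$, and $\bar V\simeq1$.*

*(b) On $\{R\ge0\}$,*
$$
R\mathbf 1_{\{R<c-\varepsilon\}}-\varepsilon(1-R)\preceq R\phi\preceq R\mathbf 1_{\{R\le c+\varepsilon\}}+\varepsilon(1-R).
$$

*(c) $\Theta_V\simeq\theta$ for a constant $\theta$ with $|\theta-\theta_c|\le C\varepsilon+4\int_{|r-c|\le\varepsilon}r\,\gamma(dr)$. Here $C$ is absolute and*
$$
\theta_c=2\int(1-r)\,\gamma(dr)+4\int_{[0,c)}r\,\gamma(dr).
$$

**Proof of Theorem 2.1.** Fix a bounded sequence $x=x_N\ge0$, not necessarily on the lattice. Set
$$
X(\tau)=\widetilde H(\sigma^*)-\widetilde H(\tau)-x\mathbf 1_{\{|R(\sigma^*,\tau)|\le q\}},\qquad \mathcal E=\{X(\tau)\ge0\text{ for all }\tau\},
$$
and write $\mathbb E_{\mathcal E}f=\mathbb E[f\mathbf 1_{\mathcal E}]$. The configurations that one reversal of a coupling constant can make negative are, up to sign, among those in
$$
\mathcal N=\{\tau:X(\tau)<\Delta,\ R(\sigma^*,\tau)\ge0\}.
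$$
Let $r_*$ be the least overlap of $\sigma^*$ with an element of $\mathcal N$, and let $\tau^*$ be the lexicographically first element attaining it. Let $A$ be the set of sites where $\tau^*$ differs from $\sigma^*$, and put $d=|A|=N(1-r_*)/2$. Let $B\supseteq A$ be the set of sites where some element of $\mathcal N$ differs from $\sigma^*$.

Say that $i$ and $j$ are in the same *class* if $\tau_i\tau_j=\sigma_i^*\sigma_j^*$ for all $\tau\in\mathcal N$. Then $A$ is a union of classes, $B^c$ is empty or a class, and every class in $B$ has at most $d$ sites. Let $n_j$ be the number of sites outside the class of $j$. Let $n_j'$ count those among them on the same side of the cut $(A,A^c)$ as $j$.

Evaluating all quantities at $(\sigma^*,\tau^*)$, put $Y_V=N^{-3/2}\sum_jV_jn_j$ and $Y_V'=N^{-3/2}\sum_jV_jn_j'$. Since $n_j-n_j'$ equals $N-d$ on $A$ and $d$ on $A^c$,
$$
Y_V=Y_V'+\bar V\frac d{\sqrt N}+\sqrt N\,r_*\phi,\qquad Y_1=Y_1'+(1+r_*)\frac d{\sqrt N}. \tag{2.2}
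$$
All variables below are $O(\sqrt N)$, so we may discard events of probability $O(N^{-2})$. In particular, we assume $\|J\|\le L$ and $\sigma^*,\tau^*\in\mathcal L_\delta$ for any fixed $\delta$.

Steps 1–4 show that, along any subsequence with $\mathbb P(\mathcal E)\to\pi$,
$$
\rho_N:=\Delta^{-1}\mathbb P(\mathcal E,\ r_*\in\cdot\,)\longrightarrow\pi\gamma\quad\text{vaguely on }[0,1). \tag{2.3}
$$

**Step 1.** We derive two integration by parts formulas. Condition on $u$, fix $\sigma$, let $e$ be $(i,j)$ or $(j,i)$, and put $\bar\xi_e=\xi_e\sigma_i\sigma_j$. Let $F$ be an event that is increasing in $\bar\xi_e$. On $F$, call $e$ pivotal if reversing $\xi_e$ destroys $F$.

Let superscripts $\pm$ denote values at $\bar\xi_e=\pm1$, and put $\widehat V_j=(V_j^++V_j^-)/2$. Then
$$
(\mathbf 1_FV_j)^+-(\mathbf 1_FV_j)^-=\tfrac12(\mathbf 1_F^++\mathbf 1_F^-)(V_j^+-V_j^-)+(\mathbf 1_F^+-\mathbf 1_F^-)\widehat V_j .
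$$
Taking expectations and using Taylor's formula, we get
$$
\mathbb E\Big[\mathbf 1_F\Big(\bar\xi_eV_j-\frac{\sigma_i\sigma_j}{\sqrt N}\partial_{ij}V_j\Big)\Big]=\mathbb E\big[\mathbf 1_F\mathbf 1_{\{e\text{ pivotal}\}}\widehat V_j\big]+O(N^{-1})\mathbb P(F), \tag{2.4}
$$
where $0\le\widehat V_j=V_j+O(N^{-1/2})$.

Changing $\bar\xi_e$ from $-1$ to $1$ increases $H(\sigma)-H(\tau)$ by $\Delta$ if $\tau_i\tau_j\ne\sigma_i\sigma_j$, and leaves it unchanged otherwise. Hence $F=\mathcal E\cap\{\sigma^*=\sigma\}$ is increasing. Moreover, $e$ is pivotal exactly when $\bar\xi_e=1$ and $i,j$ lie in different classes. For such $i,j$, the number of pivotal orientations is $1+\frac12\sqrt NJ_{ij}\sigma_i\sigma_j$.

The second term of this number is negligible. Let $k$ be the number of sites outside a largest class. Every $n_j$ is at least $k$, so $k\le\sqrt NY_1$. Form a random set by including each of the other classes independently with probability $1/2$. It has at most $k$ sites, and it separates any two sites in different classes with probability $1/2$. Therefore
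$$
\frac1N\Big|\sum_{i,j\text{ in different classes}}J_{ij}\sigma_i\sigma_jV_j\Big|\le4L\|V\|_\infty\sqrt{k/N}\le C_VN^{-1/4}\sqrt{Y_1}. \tag{2.5}
$$
Sum (2.4) over $\sigma$, over $i\ne j$ and over both orientations, and divide by $N^{3/2}$. Taking first $V=1$ and then a general weight gives
$$
\mathbb E_{\mathcal E}Y_1\le C,\qquad \mathbb E_{\mathcal E}Y_V=\mathbb E_{\mathcal E}\Theta_V+o(1). \tag{2.6}
$$

Next take $F=\mathcal E\cap\{\sigma^*=\sigma,\tau^*=\tau\}$, with $i,j$ on the same side of $(A,A^c)$. Increasing $\bar\xi_e$ leaves $X(\tau)$ unchanged and can only shrink $\mathcal N$, so $F$ is increasing. A pair $e$ that was pivotal before is still pivotal.

Let $\Theta_V'$ be the part of the sum $\Theta_V$ over same-side pairs, so that $|\Theta_V'-\Theta_V|\le C_V\sqrt{d/N}$. The final bound in (2.5) also holds for the sum over the cut, since $d\le\sqrt NY_1$. Summing over same-side pairs, we obtain, for any event $D$ determined by $d$,
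$$
\mathbb E_{\mathcal E}[Y_V';D]\le\mathbb E_{\mathcal E}[\Theta_V';D]+o(1). \tag{2.7}
$$

**Step 2.** We separate three ranges of $d$. For $K\ge1$, let
$$
D_1=\{d\le K\sqrt N\},\qquad D_2=\{K\sqrt N<d\le N^{3/4}\},\qquad D_3=\{d>N^{3/4}\}.
$$
By (2.2) and (2.6), $\mathbb P(\mathcal E\cap D_2)\le C/K$ and $\mathbb P(\mathcal E\cap D_3)\to0$. If $\Theta_V\simeq\theta$, then (2.7) yields
$$
\mathbb E_{\mathcal E}[Y_V';D_2]\le C|\theta|/K+o(1),\qquad \mathbb E_{\mathcal E}[Y_V';D_3]=o(1). \tag{2.8}
$$
The constant $C$ here does not depend on $V$.

Define $Z=|B|/\sqrt N$ off $D_3$ and $Z=d/\sqrt N$ on $D_3$. This variable does not depend on $K$, and $Z\le2Y_1$. On $D_2$, each $j\in B\setminus A$ has $n_j'\ge N-2d$, so
$$
0\le Z-d/\sqrt N\le2Y_1'. \tag{2.9}
$$
Also $\int(1-r)\rho_N(dr)\le C$. Passing to a subsequence, we assume that $\mathbb E_{\mathcal E}Z\to\zeta$ and that $\rho_N\to\rho$ vaguely on $[0,1)$.

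**Step 3.** We identify $\rho$ on $(0,1)$. Let $c$ be zero or a point of $(0,1)$ that is not an atom of $\rho+\gamma$. Take $V$ from Proposition 2.2 with $s=4K+1$.

On $D_1$, the weight vanishes on $B$. Indeed, suppose that $\tau\in\mathcal N$ and $\tau_j\ne\sigma_j^*$. Then $H(\tau)\ge\max H-\Delta$, so $\tau_j(J\tau)_j\ge-\Delta/2$. Since $|J_{ij}|\le2/\sqrt N$, we have $|h_j-(J\tau)_j|\le4K$. Thus $\sigma_j^*h_j\le4K+\Delta/2\le s$.

It follows that $\phi=0$ and $Y_V=\bar VZ$ on $D_1$. Combining this with (2.2), (2.6), (2.8) and (2.9), we find
$$
\pi\theta=\zeta+\sqrt N\,\mathbb E_{\mathcal E}[r_*\phi]+O\big((1+|\theta|)/K\big)+o(1). \tag{2.10}
$$

Property (b) allows an additive error, which we cannot afford when $r_*$ is near $1$. There we argue directly. If $r_*\ge1-\eta>q$, then
$$
2\sum_{j\in A}\sigma_j^*h_j-2\sum_{i,j\in A}J_{ij}\sigma_i^*\sigma_j^*=H(\sigma^*)-H(\tau^*)\le\Delta .
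$$
There are at most $(2eN/k)^k$ signed sets of size $k$. By Hoeffding's inequality and a union bound, outside an event of probability $O(N^{-2})$, the double sum is at most $Cd\sqrt{(d/N)\log(eN/d)}$. All $\sigma_j^*h_j$ are nonnegative. Hence the proportion of $j\in A$ with $\sigma_j^*h_j>1$ is at most $C\sqrt{\eta\log(e/\eta)}+o(1)$. For $\eta$ small, depending on $V$, we conclude that $\phi\le\varepsilon(1-r_*)$ on $\{r_*\ge1-\eta\}$.

The measures $\rho_N$ have bounded mass on $[0,1-\eta]$, so (b) can be used there. By (2.10) and (c),
$$
\Big|\zeta+4\int_{[0,c)}r\,\rho(dr)-\pi\theta_c\Big|\le C\varepsilon+\frac{C_c}K+4\int_{|r-c|\le\varepsilon}r\,(\rho+\gamma)(dr).
$$
Let $\varepsilon\to0$ and $K\to\infty$. The case $c=0$ identifies $\zeta$, and the remaining cases then identify $r\rho(dr)$. We obtain
$$
\zeta=2\pi\int(1-r)\,\gamma(dr),\qquad \rho=\pi\gamma\ \text{ on }(0,1). \tag{2.11}
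$$

**Step 4.** We identify the mass at zero. By (2.6) and (1.3), $\mathbb E_{\mathcal E}Y_1\to2\pi\int(1-r^2)\gamma(dr)$. With (2.11), this gives
$$
\mathbb E_{\mathcal E}(Y_1-Z)\longrightarrow2\int r(1-r)\,\rho(dr).
$$
On $D_3$ we have $Y_1-Z\ge r_*Z$ and $Z=2(1-r_*)/\Delta$. So the events $\{r_*\le1-\eta\}$ already account for the whole limit as $\eta\downarrow0$.

Off $D_3$, we have $n_j=|B|$ on $B^c$ and $n_j\ge N-d$ on $B$. Hence $Y_1-Z\ge(1-|B|/N-N^{-1/4})Z$ there. Consequently,
$$
\lim_{\eta\downarrow0}\limsup_N\mathbb E_{\mathcal E}[Z;D_3,\ r_*>1-\eta]=0,\qquad \mathbb E_{\mathcal E}\big[(1-|B|/N)Z;D_3^c\big]\to0 .
$$

We now remove the factor $1-|B|/N$. On $D_1$, the weight of Step 3 vanishes on $B$ and satisfies $\bar V\simeq1$, so $1-|B|/N\ge1/(2\|V\|_\infty)$. On $D_2\cap\{|B|>N/2\}$, (2.9) gives $Z\le4Y_1'$. Thus $\limsup\mathbb E_{\mathcal E}[Z;D_3^c]\le C/K$.

Since $K$ is arbitrary, $\zeta=2\int(1-r)\rho(dr)$. Comparison with (2.11) gives $\rho(\{0\})=\pi\gamma(\{0\})$, which proves (2.3).

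**Step 5.** Define $\widetilde\Gamma_q$ like $\Gamma_q$, with $\widetilde H$ in place of $H$, and put $S_N(x)=\mathbb P(\widetilde\Gamma_q\ge x)$. Then $\mathcal E=\{\widetilde\Gamma_q\ge x\}$ and $\mathcal E\cap\{r_*\le q\}=\{x\le\widetilde\Gamma_q<x+\Delta\}$. The sequence $x_N$ was arbitrary, so (2.3) implies
$$
S_N(x)-S_N(x+\Delta)=\Delta\big(\gamma(q)S_N(x)+o(1)\big)
$$
uniformly for bounded $x\ge0$. Iteration from $S_N(0)=1$ and monotonicity give $S_N(x)\to e^{-\gamma(q)x}$ locally uniformly.

Finally, $|\widetilde\Gamma_q-\Gamma_q|<\Delta/4$. Hence $\mathbb P(\Gamma_q=x)=S_N(x-\Delta/2)-S_N(x+\Delta/2)$ for positive $x\in\Delta\mathbb Z$, and the theorem follows. ∎

## 3 Degeneracy and jumps of ground states

Let $Q_N$ be the least value of $|R(\sigma,\tau)|$ over all pairs of ground states.

**Theorem 3.1.** *Consider (1.1) under the Bernoulli disorder. For every continuity point $q\in(0,1)$ of $\gamma$,*
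$$
\lim_{N\to\infty}\sqrt N\,\mathbb P(Q_N\le q)=\lim_{N\to\infty}\sqrt N\,\mathbb P(\Gamma_q=0)=2\gamma(q).
$$
*For every $q<1$, the probability that three ground states have pairwise absolute overlaps at most $q$ is $o(N^{-1/2})$.*

For an ordered pair $e$, let $\sigma^e$ be the configuration $\sigma^*$ computed after reversing $\xi_e$, with the same $u$.

**Theorem 3.2.** *Consider (1.1) under the Bernoulli disorder, and let $e=(1,2)$. Then $\sqrt N\,\mathbb P(\sigma^e\ne\sigma^*)\to P_*$. Conditionally on $\sigma^e\ne\sigma^*$, the law of $|R(\sigma^*,\sigma^e)|$ converges weakly to $(1-r^2)\gamma(dr)/P_*$.*

**Proof of Theorems 3.1 and 3.2.** We use the notation of Section 2 with $x=0$. Then $\mathcal E$ is certain, and (2.3) reads
$$
\sqrt N\,\mathbb P(r_*\in\cdot\,)\longrightarrow4\gamma\quad\text{vaguely on }[0,1). \tag{3.1}
$$

**Step 1.** We show that $\mathcal N$ has two clusters when $r_*\le1-\eta$, for fixed $\eta>0$. By the second part of (2.8) and Markov's inequality, there is $a_N\to0$ such that
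$$
\mathbb P\Big(r_*\le1-\eta,\ \sum_jn_j'>a_NN^2\Big)=o(N^{-1/2}).
$$
Discard this event. Both $A$ and $A^c$ have at least $\eta N/2$ sites. They therefore contain classes $C_1$ and $C_2$, respectively, that together cover all but $o(N)$ sites.

On $C_1\cup C_2$, every element of $\mathcal N$ agrees with one of $\pm\sigma^*$ or with one of $\pm\tau^*$. We call these the first and second clusters. Let $T$ be the event that the second cluster contains a ground state.

Every ground state belongs to $\pm\mathcal N$. Since $1-|R|$ satisfies the triangle inequality, $Q_N\le q$ implies $r_*\le(1+q)/2$. Take $\eta<(1-q)/2$. Among any three ground states, two lie in the same cluster up to sign. This proves the last assertion of Theorem 3.1.

Moreover, on $\{r_*\le1-\eta\}$ we have $Q_N=r_*+o(1)$ on $T$ and $Q_N=1-o(1)$ off $T$. The same holds for the least absolute overlap of $\sigma^*$ with a ground state. That overlap is at most $q$ exactly when $\Gamma_q=0$.

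**Step 2.** The pairs $e=(i,j)$ with $\sigma^e\ne\sigma^*$ are the pivotal pairs of Section 2. For these, $\sigma^e$ maximizes $\widetilde H(\tau)$ subject to $\tau_i\tau_j\ne\sigma_i^*\sigma_j^*$, and it lies in $\pm\mathcal N$.

Since $\|J\|\le L$, the number of pivotal pairs between $C_1$ and $C_2$ is $N^2(1-r_*^2)/4+o(N^2)$. For each of them, $\sigma^e$ is the best element of the second cluster, up to sign. There are $o(N^2)$ other pivotal pairs. By symmetry among the pairs and (3.1), every continuous $f$ with compact support in $[0,1)$ satisfies
$$
\sqrt N\,\mathbb Ef(|R(\sigma^*,\sigma^e)|)\longrightarrow\int f(r)(1-r^2)\,\gamma(dr).
$$
With $V=1$, (2.4) has no error term and gives $\sum_e\mathbb P(\sigma^e\ne\sigma^*)=\sqrt N\,\mathbb E\max H$. These two facts and (1.3) prove Theorem 3.2.

**Step 3.** For pivotal $e$, the difference $g_e=H(\sigma^*)-H(\sigma^e)$ is $0$ or $\Delta$. Reversing $\xi_e$ preserves the law of the disorder, exchanges $\sigma^*$ with $\sigma^e$, and replaces $g_e$ by $\Delta-g_e$. Hence, for $f$ as above,
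$$
\mathbb E\sum_ef(|R(\sigma^*,\sigma^e)|)\big(\mathbf 1_{\{g_e=0\}}-\tfrac12\big)=0 .
$$
For pivotal pairs between $C_1$ and $C_2$, we have $g_e=0$ exactly on $T$. The count in Step 2 then gives
$$
\sqrt N\,\mathbb E\big[f(r_*)(1-r_*^2)(\mathbf 1_T-\tfrac12)\big]\to0 .
$$
By (3.1), $\sqrt N\,\mathbb P(T,\ r_*\in\cdot\,)\to2\gamma$ vaguely. Step 1 now completes the proof of Theorem 3.1. ∎

**Remark 3.3.** The indexing by ordered pairs ensures, for every $N$, that one reversal moves an energy difference by exactly one lattice spacing or not at all. With one sign for each unordered pair, this fails for even $N$, and we make no claim about that case.

## 4 Universality of near-ground states

Fix $\omega$, define $w$ by (2.1), and let $I$ be a symmetric compact interval containing the range of $\omega$. An *observable* is a function
$$
O(J,\sigma,\tau)=\Psi\Big(\frac1N\sum_j\psi\big(\sigma_j,\tau_j,w_j,(J\sigma)_j,(J\tau)_j,(Jw)_j\big)\Big),
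$$
where $\psi:\{\pm1\}^2\times I\times\mathbb R^3\to\mathbb R^m$ is even and Lipschitz, and $\Psi$ is bounded and Lipschitz.

Under the Gaussian disorder, let $\langle\cdot\rangle_{\beta,r}$ be the Gibbs expectation on the pairs with $R(\sigma,\tau)=r$, with weights $\exp\beta(H(\sigma)+2H(\tau))$. The unequal coefficients will be useful in Section 5.

**Proposition 4.1.** *Let $O$ be an observable.*

*(i) If $\limsup_N\sup_{\beta,r}\mathbb E\langle O\rangle_{\beta,r}\le b$, then $O\preceq b$.*

*(ii) If $O$ does not involve $\tau$, then $O\simeq m_N$, where $m_N$ is the mean of $O$ at the Gaussian ground state.*

**Proof.** The first two steps concern the Gaussian disorder.

**Step 1.** We bound the Gibbs weights from below. Let $Z_\beta$ and $\langle\cdot\rangle_\beta$ be the partition function and Gibbs expectation of $\beta H$. Integration by parts gives
$$
\beta(N-1)\big(1-\mathbb E\langle\sigma_1\sigma_2\rangle_\beta^2\big)=\mathbb E\langle H\rangle_\beta\le CN .
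$$
By subadditivity, the Gibbs entropy is at most $\log2+\sum_{j\ge2}(1-\langle\sigma_1\sigma_j\rangle_\beta^2)^{1/2}$. It also bounds $\log Z_\beta-\beta\max H$ from above. By Gaussian concentration, $\log Z_\beta\le N(\beta P_*+C/\sqrt\beta)$ outside an exponentially unlikely event.

The partition function of $\langle\cdot\rangle_{\beta,r}$ is at most $Z_\beta Z_{2\beta}$. So for $\delta=\beta^{-2}$ and $\beta\ge1$, each pair in $\mathcal L_\delta$ with overlap $r$ has probability at least $e^{-CN/\sqrt\beta}$ under $\langle\cdot\rangle_{\beta,r}$.

**Step 2.** On $\{\|J\|\le L\}$, the observable is $C$-Lipschitz in $J$ for the operator norm. Extend it by $\inf_{\|J'\|\le L}(O(J')+C\|J-J'\|)$ and truncate the extension. This changes its means by $o(1)$ and preserves its invariance under signed permutations of the sites.

The density of $J$ is proportional to $\exp(-N\|J\|_F^2/8)$, where $\|\cdot\|_F$ is the Frobenius norm. Under $\mathbb E\langle\cdot\rangle_{\beta,r}$, conditioning on the pair multiplies this density by the Gibbs probability of the pair, which is log-concave in $J$. By concentration for strongly log-concave measures [13], $O$ deviates from its conditional mean by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2N}$. The constant $c$ does not depend on $\beta$ or $r$.

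Signed permutations act transitively on the pairs with overlap $r$, so the conditional mean is $\mathbb E\langle O\rangle_{\beta,r}$. By Markov's inequality, outside an exponentially unlikely event, the deviating pairs have Gibbs probability less than $e^{-c\varepsilon^2N/2}$ for every $r$. For large $\beta$, Step 1 shows that none of them lies in $\mathcal L_\delta\times\mathcal L_\delta$.

This proves (i) for the Gaussian disorder. Taking $r=1$, and noting that the ground state lies in $\mathcal L_\delta$, proves (ii) for it as well.

**Step 3.** We pass to the Bernoulli disorder. Append to $\psi$ the coordinates
$$
\tfrac12\sigma_j(J\sigma)_j,\qquad \tfrac12\tau_j(J\tau)_j,\qquad |w_j-\sigma_j\omega(\sigma_j(J\sigma)_j)| .
$$
Let $\mathcal S(J)$ be the set of averages of $\psi$ as $(\sigma,\tau,w)$ ranges over $\Sigma_N^2\times I^N$, with $w$ now a free variable.

For fixed $y$, the expectations of $\operatorname{dist}(y,\mathcal S(J))$ under the two disorders differ by $o(1)$. To see this, replace $I$ by a finite grid, mollify $\psi$ and the distance, and replace the resulting minimum $\min f$ by $-(\lambda N)^{-1}\log\sum e^{-\lambda Nf}$. The expected errors can be made arbitrarily small, uniformly in $N$. A coupling constant affects only two summands of the average, so the $k$-th derivative of $Nf$ in it is $O(N^{-k/2})$ for $1\le k\le3$. The third derivative of the smoothed minimum is thus $O(N^{-5/2})$. Replacing the coupling constants one at a time, as in Lindeberg's argument, costs $O(N^{-1/2})$.

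The distance changes by $O(N^{-3/2})$ when a sign is reversed, and it is $O(N^{-1/2})$-Lipschitz in $\xi$. It therefore concentrates exponentially under both disorders. When $\|J\|\le L$, the sets $\mathcal S(J)$ lie in a fixed compact set. Using a finite net of points $y$, we see that independent Bernoulli and Gaussian versions of $\mathcal S(J)$ are within any fixed Hausdorff distance, outside an exponentially unlikely event.

Thus a Bernoulli pair in $\mathcal L_{\delta/2}$ is matched by a Gaussian triple with nearly the same averages. The first two appended coordinates put the Gaussian pair in $\mathcal L_\delta$. The third shows that its free vector $w$ is close, in normalized $\ell^2$, to the vector prescribed by (2.1). Since $\|J\|\le L$, the two values of $O$ are close. Both conclusions transfer. ∎

## 5 Extreme local fields and overlaps

We first show that local fields have Gaussian tails, up to a bounded shift.

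**Lemma 5.1.** *Fix $\omega$, and let $y=w-\lambda\tau$ with $|\lambda|\le1$. There is $C=C(\omega)$ such that, for $a>0$ and $t\ge C$,*
$$
\frac1N\#\{j:|(Jy)_j|\ge t\}\preceq40e^{-(t-C)^2/(4a)}\quad\text{on }\{|y|^2\le aN\}. \tag{5.1}
$$
*If $|w|^2/N\simeq a$ and $w\cdot\sigma/N\simeq b>0$, then also*
$$
e^{-(t+C)^2/(4a)}\preceq\frac1N\#\{j:\sigma_j(Jw)_j\ge t\}. \tag{5.2}
$$

**Proof.** Approximate the indicators by Lipschitz functions. By Proposition 4.1, it then suffices to bound the corresponding Gaussian probabilities at one site $i$.

Let $y^\circ$ be the vector $y$ computed after setting row and column $i$ of $J$ to zero, and put $y_i^\circ=0$. Set $z^\circ=\sum_jJ_{ij}y_j^\circ$. For $j\ne i$ we have $|y_j-y_j^\circ|\le C|J_{ij}|$. Hence, on $\{\|J\|\le L\}$,
$$
|z^\circ-(Jy)_i|\le C,\qquad |y^\circ|^2=|y|^2+o(N).
$$
For $\kappa\ge0$, let $S=S(J)$ be the symmetric matrix with $S_{ij}=2\kappa y_j^\circ/N$ and no entries outside row and column $i$. It does not depend on row $i$ of $J$. The maps $J\mapsto J\pm S(J)$ are therefore volume-preserving bijections. They multiply the Gaussian density by
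$$
\exp\big(\mp\kappa z^\circ-\kappa^2|y^\circ|^2/N\big). \tag{5.3}
$$

**Step 1.** We prove (5.1). Call two pairs $\mathbf p=(\sigma,\tau)$ and $\mathbf p'=(\sigma',\tau')$, each with overlap $r$, neighbors if
$$
\sigma_i=\sigma_i',\qquad\tau_i=\tau_i',\qquad R(\sigma,\sigma')\ge-\tfrac12,\qquad R(\tau,\tau')\ge-\tfrac12 .
$$
Let $W_{\mathbf p}(J)$ be the Gibbs probability of $\mathbf p$ divided by that of its set of neighbors. It dominates the Gibbs probability of $\mathbf p$.

We claim that $\sum_{\mathbf p}W_{\mathbf p}\le20$; this is a weighted Caro–Wei inequality. Give the pairs independent exponential clocks whose rates are their Gibbs weights. Then $W_{\mathbf p}$ is the probability that $\mathbf p$ rings first among its neighbors, and no two pairs with this property are neighbors. No three sign vectors have pairwise overlaps below $-1/2$, and every two-coloring of the edges of $K_6$ has a monochromatic triangle. So at most five such pairs share each of the four values of $(\sigma_i,\tau_i)$. This proves the claim.

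Fix $\mathbf p$, and put $P=\sigma\sigma^{\mathsf T}+2\tau\tau^{\mathsf T}-3\,\mathrm{Id}$. The energy $H(\sigma)+2H(\tau)$ equals $\frac12\operatorname{tr}(JP)$. For a neighbor $\mathbf p'$, define $P'$ likewise and set
$$
v=\max\{1-R(\sigma,\sigma')^2,\ 1-R(\tau,\tau')^2\}.
$$
Subtracting $S$ from $J$ changes the energy advantage of $\mathbf p$ over $\mathbf p'$ by at most $C\kappa v$. Here we use that the spins at $i$ agree, and that $1-R\le2(1-R^2)$ for $R\ge-1/2$.

Let $G=C_0\kappa P/N^2$. Since $\|P\|_F=\|P'\|_F$, adding $G$ to $J$ increases that advantage by
$$
C_0\kappa\|P-P'\|_F^2/(4N^2)\ge C_0\kappa v/2 .
$$
The inequality holds because $|P_{jk}-P'_{jk}|\ge2$ whenever $\sigma_j\sigma_k\ne\sigma_j'\sigma_k'$ or $\tau_j\tau_k\ne\tau_j'\tau_k'$. For large $C_0$, we obtain $W_{\mathbf p}(J-S+G)\ge W_{\mathbf p}(J)$ at every $\beta$.

Let $F=\{(Jy)_i\ge t,\ |y|^2\le aN,\ \|J\|\le L\}$. On $F$, the shift by $G$ changes the log-density by at most $C\kappa+o(1)$. By (5.3) and the change of variables $J\mapsto J-S+G$,
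$$
\mathbb E[W_{\mathbf p}\mathbf 1_F]\le e^{-\kappa(t-C)+\kappa^2a+o(1)}\,\mathbb EW_{\mathbf p},
$$
uniformly in $\mathbf p$, $\beta$ and $r$. Sum over $\mathbf p$ and take $\kappa=(t-C)/(2a)$. The same argument applies to $-y$, and (5.1) follows.

**Step 2.** We prove (5.2). Take $y=w$. By sign symmetry, we may condition on the event $\mathcal A$ that $\sigma=(1,\dots,1)$ is a ground state. Exchangeability and the bound $|Jw|^2\le CN$ show that, for large $C$, the conditions
$$
\|J\|\le L,\qquad|z^\circ|\le C,\qquad|y^\circ|^2/N=a+o(1),\qquad\sum_jy_j^\circ\ge bN/2
$$
hold with conditional probability at least $1/2$.

First replace $J$ by $J'=J+C_0\kappa(\sigma\sigma^{\mathsf T}-\mathrm{Id})/N^2$. This changes $z^\circ$ and each $y_j^\circ$ by $o(1)$. Then replace $J'$ by $J'+S(J')$. For $\tau$ with $\tau_i=1$, these operations increase $H(\sigma)-H(\tau)$ by
$$
\frac{C_0\kappa}2(1-R^2)+\frac{2\kappa}N\sum_jy_j^\circ(1-\tau_j).
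$$
The last sum is at least $-CN(1-|R|)$. This is immediate for $R\ge0$. For $R<0$, write it as $2\sum_jy_j^\circ-\sum_jy_j^\circ(1+\tau_j)$. Thus, for large $C_0$, the new matrix is still in $\mathcal A$.

The new matrix satisfies $(Jw)_i\ge2\kappa a-C$. By (5.3),
$$
\mathbb P\big((Jw)_i\ge2\kappa a-C\mid\mathcal A\big)\ge\tfrac12e^{-\kappa^2a-C\kappa-o(1)} .
$$
Choosing $2\kappa a-C=t+1$ and enlarging $C$ proves (5.2). ∎

The next lemma shows that the spins with very large $\sigma_jz_j$ keep their values in every near-ground state that is positively correlated with $w$.

**Lemma 5.2.** *Suppose that $|w|^2/N\simeq a$ and $w\cdot\sigma/N\simeq b$. Let $0<\varepsilon<\min(b,1)$ and $s\ge1$. Along a subsequence, there is a weight $V$, built from this $w$, that satisfies Proposition 2.2(a) and*
$$
\phi\preceq\varepsilon(1-R)\quad\text{on }\{w\cdot\tau\ge\varepsilon N\}.
$$

**Proof.** We may assume that $s\ge C+2$, where $C$ is the constant of Lemma 5.1 for $\omega=1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a large $t$ to be chosen, put
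$$
U_j=\chi(\sigma_jh_j-s)\,\chi(\sigma_jz_j-t).
$$
By Proposition 4.1(ii), $N^{-1}\sum_jU_j\simeq p$ along a subsequence. We shall take $V=U/p$.

On $\{w\cdot\tau\ge\varepsilon N\}$, we have $|w-\varepsilon\tau|^2/N\preceq a-\varepsilon^2$. Applying (5.1) to $w-\varepsilon\tau$ gives, on this set,
$$
\frac1N\#\{j:\sigma_jz_j\ge t,\ \sigma_j(J\tau)_j\le s+1\}\preceq b_t:=40\exp\Big(-\frac{(t-C')^2}{4a-2\varepsilon^2}\Big), \tag{5.4}
$$
with $C'$ independent of $t$. The case $\tau=\sigma$ and (5.2) show that $p\ge e^{-(t+1+C)^2/(4a)}-b_t$. Hence, for some $\kappa>0$ and all large $t$,
$$
p\ge e^{-t^2/a},\qquad b_t\le pe^{-\kappa t^2}.
$$

Let $k$ be the number of sites with $\tau_j(J\tau)_j<-1$. Reversing each of their spins independently with probability $1/(2L)$ raises the expected energy by at least $k/(2L)$. Therefore $k/N\preceq0$.

Every other site with $U_j>0$ and $\tau_j\ne\sigma_j$ has $\sigma_j(J\tau)_j\le1$. Such a site is counted in (5.4), and it also satisfies $|(J(\sigma-\tau))_j|\ge s-1$. Apply (5.1) to $\sigma-\tau$, using a finite grid of upper bounds for $|\sigma-\tau|^2/N=2(1-R)$. For every integer $m\ge1$, we get
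$$
p\phi\preceq\min\big\{b_t,\ 40e^{-1/(8(1-R))}\big\}\le\min\big\{pe^{-\kappa t^2},\ C_m(1-R)^m\big\}.
$$
Bounding the minimum by a weighted geometric mean yields
$$
\phi\preceq C_m^{1/m}(1-R)\exp\Big(-\kappa t^2\Big(1-\frac1m\Big)+\frac{t^2}{am}\Big).
$$
Choose $m$ large and then $t$ large. ∎

**Proof of Proposition 2.2.** We pass to subsequences as needed, so that the means in Proposition 4.1(ii) converge.

**Step 1.** Put $\varepsilon_1=\varepsilon(1-c)/4$. Apply Lemma 5.2 with $w=\sigma$ and $\varepsilon_1$, and call the resulting quantities $V^0$ and $\phi^0$. Since $z=h$ in this case, $V_j^0$ is a function of $\sigma_jh_j$ alone. We may therefore apply the lemma again, with the same $\varepsilon_1$, to
$$
w_j=\sigma_j(1-cV_j^0),\qquad b=1-c .
$$
The resulting weight $V$ satisfies (a). Moreover,
$$
w\cdot\tau/N\simeq R-c+2c\phi^0 .
$$

If $R>c+\varepsilon$, the right side exceeds $\varepsilon$, so $\phi\preceq\varepsilon_1(1-R)$. Together with $\phi\preceq1$, this proves the upper bound in (b).

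If $\varepsilon_1\le R<c-\varepsilon$, then $\phi^0\preceq\varepsilon_1$ and $w\cdot\tau/N\preceq-2\varepsilon_1$. Applying the conclusion of the lemma to $-\tau$ gives $1-\phi\preceq2\varepsilon_1\le\varepsilon(1-R)$. In all other cases the left side of (b) is nonpositive. This proves (b).

**Step 2.** Let $\Omega_1,\Omega_2$ be the partial derivatives of $\Omega$. On $\{\|J\|\le L\}$,
$$
\Theta_V=\frac1N\sum_j\Big(V_j\sigma_jh_j-2\Big(\Omega_1+\frac{w\cdot\sigma}N\Omega_2\Big)(\sigma_jh_j,\sigma_jz_j)\Big)+O(N^{-1/2}).
$$
Truncating the factor $\sigma_jh_j$ at a level $M$ costs $O(1/M)$. So $\Theta_V$ is uniformly approximated by observables, and $\Theta_V\simeq\theta$ along a subsequence.

We compute $\theta$ under the Gaussian disorder. Let $H'$ be an independent centered Gaussian Hamiltonian with covariance $N\sum_{k\ge2}8^{-k}R^{2k}$. Let $\langle\cdot\rangle$ be the Gibbs expectation of $\beta H+\alpha H'$, where $0<\alpha\le1$. Sample two replicas $\sigma,\tau$, and reverse $\tau$ if necessary so that $R\ge0$. Integration by parts in $J$ gives
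$$
\mathbb E\langle\Theta_V\rangle=\frac{2\beta}{N^2}\sum_{i,j}\mathbb E\big\langle V_j(1-\sigma_i\sigma_j\tau_i\tau_j)\big\rangle=2\beta\,\mathbb E\big\langle(1-R)\bar V+2R\phi\big\rangle. \tag{5.5}
$$

When a $p$-spin interaction is present, the $p$-th moment of the overlap converges to that of the Parisi measure [16, Theorem 3.7]. Here all even interactions are present, so the averaged law of $R$ converges to the Parisi measure of the mixture. The Parisi functional is jointly continuous in the mixture and the measure, and it has a unique minimizer [3]. As $\alpha\to0$, this law therefore converges to the Parisi measure $\mu_\beta$ of $\beta H$.

Let $N\to\infty$, $\alpha\to0$ and $\beta\to\infty$, in this order. For every $\delta$, the replicas lie in $\mathcal L_\delta$ with probability tending to one once $\beta$ is large. Since $|\Theta_V|\le C(1+\|J\|)$, the left side of (5.5) tends to $\theta$.

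On the right side we use Proposition 6.1. The first term tends to $2\int(1-r)\gamma(dr)$. Since $\phi\le\|V\|_\infty(1-R)$, the contribution of $\{R\ge1-\eta\}$ to the second term vanishes as $\eta\to0$. On $[0,1-\eta]$, the measures $\beta\mu_\beta$ have bounded mass, and (b) applies. This proves (c). ∎

## 6 Parisi measures at low temperature

We close with the convergence used above. The point requiring proof is that no mass escapes to $r=1$.

**Proposition 6.1.** *As $\beta\to\infty$, the measures $\beta(1-r)\mu_\beta(dr)$ converge weakly on $[0,1]$ to $(1-r)\gamma(dr)$. Moreover, (1.3) holds.*

**Proof.** By [5, Section 3], the family $\beta\mu_\beta$ is vaguely precompact on $[0,1)$, and its limit points minimize (1.2). By uniqueness, it converges vaguely to $\gamma$.

Put $\gamma_\beta(t)=\beta\mu_\beta([0,t])$. Let $\Phi$ solve the equation in (1.2) with coefficient $\gamma_\beta$ and terminal value $\beta^{-1}\log\cosh\beta x$. With $W$ a standard Brownian motion, let
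$$
dX_t=2\gamma_\beta(t)\Phi_x(t,X_t)\,dt+\sqrt2\,dW_t,\qquad X_0=0,
$$
and set $g(t)=\mathbb E\Phi_x(t,X_t)^2$. We use the following facts from [2, 3], which are collected in [1, Section 2]. The process $\Phi_x(t,X_t)$ is a martingale, and $g'(t)=2\mathbb E\Phi_{xx}(t,X_t)^2$. The process $\Phi_{xx}(t,X_t)$ has drift $-2\gamma_\beta\Phi_{xx}^2$. For $q\in\operatorname{supp}\mu_\beta$, we have $g(q)=q$ and $g'(q)\le1$. For such $q$, it follows that
$$
\mathbb E\Phi_{xx}(q,X_q)=\beta(1-g(1))+\int_q^1\gamma_\beta\,dg=\beta\int(1-r\vee q)\,\mu_\beta(dr). \tag{6.1}
$$

The function $v=\Phi_{xxx}$ is odd in $x$ and solves
$$
\partial_tv+v_{xx}+2\gamma_\beta\Phi_xv_x+6\gamma_\beta\Phi_{xx}v=0 .
$$
It is nonpositive for $t=1$ and $x\ge0$. The Feynman–Kac formula, stopped at zero, shows that $v\le0$ for all $t$ and all $x\ge0$. Thus $\Phi_{xx}(q,x)\le(1-\Phi_x(q,\varepsilon))/\varepsilon$ for $|x|\ge2\varepsilon$.

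Suppose that $\operatorname{supp}\mu_\beta$ meets $[1-\eta,1]$, where $\eta<1/2$, and let $q$ be the least point of the intersection. By (6.1) and the Cauchy–Schwarz inequality,
$$
\beta\int_{[1-\eta,1]}(1-r)\,\mu_\beta(dr)\le\mathbb P(|X_q|\le2\varepsilon)^{1/2}+\frac{1-\Phi_x(q,\varepsilon)}\varepsilon .
$$
The drift of $X$ has the sign of $X$. By Tanaka's formula, $|X_q|$ stochastically dominates $\sqrt2|W_q|$, so the first term is at most $C\sqrt\varepsilon$. The same sign condition and the martingale property give
$$
1-\Phi_x(q,\varepsilon)\le2\,\mathbb P\Big(\sqrt2\min_{t\le\eta}W_t\le-\frac\varepsilon2\Big)+1-\tanh\frac{\beta\varepsilon}2 .
$$
Letting $\beta\to\infty$, then $\eta\to0$, and then $\varepsilon\to0$ shows that no mass escapes to $1$.

Finally, $\beta\int(1-r^2)\mu_\beta(dr)=\lim_N\mathbb E\langle H\rangle_\beta/N$, and this tends to $P_*$ as $\beta\to\infty$. This proves (1.3). ∎
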